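\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem*{claim*}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\bar{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Dykstra's algorithm: nonconvex sets]{Convergence of Dykstra's algorithm and its distributed form for nonconvex sets under linear regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A65, 49J52, 65K05, 68W15, 90C26}
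\keywords{Dykstra's algorithm, distributed optimization, prox-regularity, linear regularity, linear convergence}
\begin{abstract}
We show that for any number of prox-regular sets, Dykstra's algorithm converges locally, with small corrections, to the exact nearest point of the intersection if and only if the sets are linearly regular. We also give linear rates, sharp orders for the radius of convergence, and a global result for a damped distributed algorithm on arbitrary closed sets.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Suppose each vertex $i$ of a connected graph $G=(V,E)$ holds a point $\bar{x}_i\in\R^m$ and a closed set $C_i\subset\R^m$, with indicator function $\delta_{C_i}(\cdot)$. By projecting onto their own sets and talking to their neighbors, the vertices are to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\sum_{i\in V}\Big[\delta_{C_i}(x)+\tfrac12\|x-\bar{x}_i\|^2\Big].
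\end{equation}
This amounts to projecting the average of the $\bar{x}_i$ onto $\cap_{i\in V}C_i$. We do not assume that the sets are convex.

\subsection{A review of Dykstra's algorithm}

For convex sets, Dykstra's algorithm \cite{Dyk83,BD86} finds the projection onto an intersection by adding a stored correction before each individual projection. It is block coordinate ascent on a dual problem \cite{Han88,GM89}, and the order of the sets need not be cyclic \cite{HD97}. Pang \cite{Pan18a} applied it in a product space to get an asynchronous decentralized method for \eqref{eq:problem}.

The rate is linear for halfspaces \cite{IDP90,DH94}. Our starting point is \cite{Pan18b}, where Pang proved a linear rate for nonpolyhedral convex sets. He assumed a nondegeneracy condition stronger than the constraint qualifications used for alternating projections, and left its study open. Wang and Pong \cite{WP24} later obtained rates for cone reducible convex sets under relative interior conditions. All of these proofs rest on convex duality.

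\subsection{Projection methods for nonconvex sets}

Alternating projections do not need convexity: a regular intersection gives local linear convergence \cite{LM08,LLM09,DIL15}, and there are quadratically convergent variants \cite{XWTT25}. But these methods only find some point of the intersection. Even for two manifolds, the limit is in general only close to the nearest point \cite{AC13}; see also \cite{CHH26}.

Some multiplier methods do apply to nonconvex problems. Dual ascent with diminishing steps has subsequential limits described by a convex envelope \cite{ACO16}. Progressive decoupling converges when it is suitably tuned and started near a suitable primal-dual solution \cite{Roc19}. We know of no published counterpart of the Boyle--Dykstra theorem for general families of prox-regular sets.

\subsection{Contributions of this paper}

We prove such a theorem, and identify the intersection property that it needs. The sets may be nonsmooth, there may be any number of them, and the distributed algorithm is included.
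\begin{enumerate}
\item If the sets are prox-regular and linearly regular, then the unmodified Dykstra's algorithm, in any almost cyclic order, converges to the globally nearest point from every start close to the intersection. Conversely, local convergence with small corrections forces linear regularity (Theorem \ref{thm:main}).
\item The rate is linear under the two conditions on normal cones in \cite{Pan18b}. Convexity, nondegeneracy and strict complementarity are not needed (Theorem \ref{thm:main}(2)).
\item Under transversality, the worst-case radius of convergence is inversely proportional to the length of a cycle (Theorem \ref{thm:trans} and Example \ref{ex:sphere}). A random order avoids this loss, and needs only linear regularity (Theorem \ref{thm:random}).
\item If its averaging steps are damped, the distributed algorithm converges for arbitrary closed sets, under a condition at the solution alone (Theorem \ref{thm:closed}).
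\end{enumerate}
The main difficulty is to keep the corrections small. Large corrections are harmless for convex sets, but for a nonconvex set they can send the projection to a distant part of the set. Linear regularity does not make the dual level sets bounded, so dual ascent gives no bound on them. We bound the length of the whole dual trajectory instead.

\subsection{Notation}

Norms are Euclidean, and bold letters denote tuples, such as $\bz=(z_i)_i$. For a closed set $A$, we write $d(x,A)$ for the distance to $A$, $P_A(x)$ for the set of nearest points, and $N_A(y)$ for the limiting normal cone. Thus $u-y\in N_A(y)$ when $y\in P_A(u)$, and $N_A$ has closed graph. A superscript $+$ marks the value of a variable after one step.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a Euclidean space, and let $C_i\subset X$, $i\in I$, be $N$ closed sets with intersection $C$. We wish to project $\bar{x}$ onto $C$, and we write $d:=d(\bar{x},C)$. Our assumptions concern a fixed point $x^\circ\in C$.

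\begin{assumption}\label{assu:sets}
There is an $r>0$ such that the following hold on the closed ball $U$ with center $x^\circ$ and radius $r$.
\begin{enumerate}
\item (Prox-regularity) For all $i\in I$, $y,c\in C_i\cap U$ and $z\in N_{C_i}(y)$,
\begin{equation}\label{eq:prox}
\ip{z}{c-y}\leq\frac{\|z\|}{2r}\|c-y\|^2.
\end{equation}
\item (Linear regularity) There is a $\mu\geq1$ such that
\[
d(x,C)^2\leq\mu^2\sum_{i\in I}d(x,C_i)^2\quad\text{for all }x\in U.
\]
\end{enumerate}
\end{assumption}

Both conditions persist when $r$ is decreased. Condition (1) holds for some $r$ exactly when each set is prox-regular at $x^\circ$ \cite{PRT00}. For a convex set, the right side of \eqref{eq:prox} can be replaced by zero. Condition (2), also called subtransversality, allows redundant constraints.

\begin{rem}\label{rem:dist}
(The distributed problem) Following \cite{Pan18a}, take $X=[\R^m]^{|V|}$, $I=V\cup E$, and the starting point $(\bar{x}_i)_{i\in V}$. A vertex $i$ gives the set $\{\mathbf{x}:x_i\in C_i\}$, and an edge $(i,j)$ gives the subspace $\{\mathbf{x}:x_i=x_j\}$. The resulting projection problem is \eqref{eq:problem}.

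These sets inherit Assumption \ref{assu:sets} at $(x^\circ,\dots,x^\circ)$ from the sets in $\R^m$, with a different $\mu$. This is clear for (1). For (2), let $D$ be the diagonal and $a$ the average of the $x_i$. The distance from $\mathbf{x}$ to the intersection is at most $d(\mathbf{x},D)+\sqrt{|V|}\,d(a,\cap_iC_i)$. Next, $d(a,C_i)\leq d(x_i,C_i)+d(\mathbf{x},D)$. Finally, since $G$ is connected, $d(\mathbf{x},D)$ is at most a constant times the largest distance to an edge subspace.
\end{rem}

For $x\in C$, define the set of multipliers
\[
M(x):=\Big\{\bz\in X^N: z_i\in N_{C_i}(x)\text{ for all }i,\ \sum_{i}z_i=\bar{x}-x\Big\}.
\]
Let $I_0$ index the sets that are not convex. We always take $\|\bar{x}-x^\circ\|\leq r/4$. Then every $x^*\in P_C(\bar{x})$ is within $r/2$ of $x^\circ$, so $U$ contains the ball of radius $r/2$ about $x^*$. The next facts are of a standard kind.

\begin{prop}\label{prop:mult}
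(Multipliers) Suppose Assumption \ref{assu:sets}(1) holds.
\begin{enumerate}
\item If $x\in C\cap U$ and some $\bz\in M(x)$ has $\sum_{i\in I_0}\|z_i\|\leq r/2$, then $P_C(\bar{x})=\{x\}$.
\item If Assumption \ref{assu:sets}(2) holds and $x^*\in P_C(\bar{x})$, then there is a $\bz^*\in M(x^*)$ with $\|\bz^*\|\leq\mu d$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We have $P_C(\bar{x})\subset U$. For $c\in C\cap U$, \eqref{eq:prox} gives
\[
\|\bar{x}-c\|^2-\|\bar{x}-x\|^2=\|c-x\|^2-2\sum_i\ip{z_i}{c-x}\geq\tfrac12\|c-x\|^2.
\]

(2) Assume $d>0$. For $\epsilon>0$, let $x_\epsilon$ minimize
\[
\|x-\bar{x}\|+\mu\Big(\epsilon+\sum_id(x,C_i)^2\Big)^{1/2}+\|x-x^*\|^2
\]
over $U$. This function is at least $d+\|x-x^*\|^2$ on $U$, and equals $d+\mu\sqrt{\epsilon}$ at $x^*$. So $x_\epsilon\to x^*$ as $\epsilon\to0$. Choose $p_i\in P_{C_i}(x_\epsilon)$. Replacing $d(x,C_i)$ by $\|x-p_i\|$ gives a majorant with the same value at $x_\epsilon$. For small $\epsilon$ it is differentiable there with gradient zero, so
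\[
\frac{\bar{x}-x_\epsilon}{\|\bar{x}-x_\epsilon\|}-2(x_\epsilon-x^*)=\mu\sum_iv_i,\qquad v_i:=\frac{x_\epsilon-p_i}{(\epsilon+\sum_j\|x_\epsilon-p_j\|^2)^{1/2}}.
\]
Here $v_i\in N_{C_i}(p_i)$, $\sum_i\|v_i\|^2\leq1$ and $p_i\to x^*$. Take $\bz^*$ to be a cluster point of $\mu d\,(v_i)_i$.
\end{proof}

The next conditions are used only for linear rates. They are versions of conditions (7) and (8) in \cite[Assumption 2.2]{Pan18b}.

\begin{assumption}\label{assu:normals}
For $x^*\in P_C(\bar{x})$, there is a $\kappa>0$ such that:
\begin{enumerate}
\item $d(z,N_{C_i}(x^*))\leq\kappa\|z\|\|y-x^*\|$ for all $i\in I$, $y\in C_i\cap U$ and $z\in N_{C_i}(y)$.
\item $d(\bz,M(x^*))\leq\kappa\|\sum_iz_i-(\bar{x}-x^*)\|$ for all $\bz\in\prod_iN_{C_i}(x^*)$ with $\|\bz\|\leq r$.
\end{enumerate}
\end{assumption}

\begin{rem}\label{rem:smooth}
(Smooth constraints) Suppose each $C_i$ is described near $x^\circ$ by finitely many $C^2$ equations and inequalities that satisfy the Mangasarian--Fromovitz condition, separately for each $i$. Then the sets are prox-regular. A normal $z$ at a point $y$ near $x^*$ is a combination, with coefficients $O(\|z\|)$, of gradients of constraints that are also active at $x^*$. This gives Assumption \ref{assu:normals}(1) near $x^*$, and it is trivial away from $x^*$. The normal cones are polyhedral, so Hoffman's bound gives Assumption \ref{assu:normals}(2) whenever $M(x^*)\neq\emptyset$.
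\end{rem}

\begin{alg}\label{alg:dyk}
(Dykstra's algorithm)

01\quad Set $x=x^0=\bar{x}$, and set $z_i=0$ and $y_i=\bar{x}$ for all $i\in I$.

02\quad For $k=1,2,\dots$

03\qquad Choose an index $i\in I$ and any point $x^k\in P_{C_i}(x+z_i)$.

04\qquad Set $z_i\leftarrow x+z_i-x^k$, and then $x\leftarrow x^k$ and $y_i\leftarrow x^k$.

05\quad End For
\end{alg}

The points $y_i$ are recorded only for the analysis. In the setting of Remark \ref{rem:dist}, a vertex step projects one coordinate and an edge step averages two. This is the algorithm of \cite{Pan18b} with one index per block, started at zero dual variables. Parallel steps on disjoint coordinates can be listed one after another.

\begin{assumption}\label{assu:order}
(Almost cyclic order) There is a $\bw$ such that for each $n\geq0$, every index is chosen in at least one of the steps $n\bw+1,\dots,(n+1)\bw$. These steps form cycle $n$.
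\end{assumption}

At all times, $x=\bar{x}-\sum_iz_i$, and either $z_i=0$ or $z_i\in N_{C_i}(y_i)$. In the convergence proofs we fix $x^*\in P_C(\bar{x})$, translate so that $x^*=0$, and write $M=M(x^*)$. Define
\[
F:=\tfrac12\|x\|^2+\sum_i\ip{z_i}{y_i}.
\]
For convex sets, this is the duality gap of \cite{GM89,Pan18b}. In general, $F$ need be neither nonnegative nor decreasing. A step with index $i$ satisfies $x^++z_i^+=x+z_i$, which gives
\begin{equation}\label{eq:step}
F^+=F-\tfrac12\|x^+-x\|^2+\ip{z_i}{x^+-y_i}.
\end{equation}
Since $0\in C_i$, it also satisfies
\begin{equation}\label{eq:crude}
\|z_i^+\|\leq\|x+z_i\|\quad\text{and}\quad\|x^+\|\leq2\|x+z_i\|.
\end{equation}

\begin{prop}\label{prop:eb}
(Error bounds) Suppose Assumptions \ref{assu:sets} and \ref{assu:normals} hold, with $x^*=0$. There is a $\kappa'$ such that whenever $\|\bz\|\leq r$ and all $y_i$ lie in $U$,
\[
\max\{F,\,d(\bz,M)^2\}\leq\kappa'\Big(\|x\|^2+\sum_i\|y_i\|^2\Big).
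\]
\end{prop}

\begin{proof}
Let $v_i$ be a projection of $z_i$ onto the cone $N_{C_i}(0)$. Then $\|v_i\|\leq\|z_i\|$ and $\|z_i-v_i\|\leq\kappa r\|y_i\|$. By \eqref{eq:prox},
\[
\ip{z_i}{y_i}=\ip{z_i-v_i}{y_i}+\ip{v_i}{y_i}\leq(\kappa r+\tfrac12)\|y_i\|^2.
\]
Also $\|\sum_iv_i-\bar{x}\|\leq\|x\|+\sum_i\|z_i-v_i\|$. Assumption \ref{assu:normals}(2) therefore gives $d(\bz,M)\leq\kappa\|x\|+(1+\kappa)\kappa r\sum_i\|y_i\|$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
(Convergence for nonconvex sets) Suppose Assumptions \ref{assu:sets}(1) and \ref{assu:order} hold. There is a constant $K$, depending only on $\dim X$ and $\bw$, for which the following statements are true.
\begin{enumerate}
\item Suppose Assumption \ref{assu:sets}(2) holds, $\|\bar{x}-x^\circ\|\leq r/4$ and $K\mu d\leq r$. Then $P_C(\bar{x})$ is a single point $x^*$. In every run of Algorithm \ref{alg:dyk}, $x^k\to x^*$, the corrections converge to an element of $M(x^*)$, and
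\[
\sum_{k\geq1}\|x^k-x^{k-1}\|\leq K\mu d,\qquad\|x^{n\bw}-x^*\|\leq\frac{K\mu d}{\sqrt{n}}\quad(n\geq1).
\]
In particular, $\sum_i\|z_i\|\leq K\mu d$ throughout.
\item If in addition Assumption \ref{assu:normals} holds, then $x^k\to x^*$ R-linearly.
\item Conversely, suppose that from every $\bar{x}$ near $x^\circ$ there is a run in which $x^k$ converges and $\sum_i\|z_i\|\leq r/4$ throughout. Then Assumption \ref{assu:sets}(2) holds after decreasing $r$.
\end{enumerate}
\end{thm}

By Remark \ref{rem:smooth}, linear regularity alone thus gives local linear convergence for sets defined by regular smooth constraints, convex or not.

The proof uses the following geometric lemma, which we prove in Section \ref{sec:length}. Given points $\zeta_0,\dots,\zeta_T\in\R^q$ and $c\in(0,1]$, we consider numbers $s_n$, vectors $g_n$ and affine functions $h_n$, for $0\leq n<T$, with
\begin{equation}\label{eq:data}
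s_n\geq\|\zeta_{n+1}-\zeta_n\|,\qquad\|g_n\|\leq1,\qquad h_n(\zeta):=\ip{g_n}{\zeta-\zeta_n}+cs_n.
\end{equation}

\begin{lem}\label{lem:length}
(Length bound) There is a constant $K_0=K_0(q,c)$ with the following property. If \eqref{eq:data} holds, $\zeta^*\in\R^q$, and each $h_n$ is nonpositive at $\zeta_{n+1},\dots,\zeta_T$ and at $\zeta^*$, then $\sum_{n<T}s_n\leq K_0\|\zeta_0-\zeta^*\|$.
\end{lem}

\begin{proof}[Proof of parts 1 and 2 of Theorem \ref{thm:main}]
Let $x^*=0$, and take $\bz^*$ from Proposition \ref{prop:mult}(2). Note that $N\leq\bw$. Set
\[
K_0:=K_0\Big(\bw\dim X,\frac{1}{4\bw^2}\Big),\qquad\rho:=\frac{r}{16\bw^2},\qquad K:=16\bw^23^{\bw}(1+2K_0).
\]
The hypothesis $K\mu d\leq r$ then reads
\begin{equation}\label{eq:small}
3^{\bw}(1+2K_0)\mu d\leq\rho.
\end{equation}
In particular $\sum_i\|z_i^*\|\leq\sqrt{N}\mu d\leq\rho$, so $P_C(\bar{x})=\{x^*\}$ by Proposition \ref{prop:mult}(1).

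Write $x_n$, $\bz_n=(z_{i,n})_i$, $y_{i,n}$ and $F_n$ for the values at the start of cycle $n$. Let $p_{i,n}$ be the \emph{first} point produced by $C_i$ during cycle $n$. Let $\delta_n^2$ be the sum of the squared step lengths $\|x^k-x^{k-1}\|^2$ in that cycle, and put $\delta_{-1}=0$. The path of $x$ during cycle $n$ has length at most $\sqrt{\bw}\delta_n$. Hence
\begin{equation}\label{eq:near}
\begin{gathered}
\|p_{i,n}-x_n\|\leq\sqrt{\bw}\delta_n,\qquad\|y_{i,n}-x_n\|\leq\sqrt{\bw}\delta_{n-1},\\
\sum_i\|z_{i,n+1}-z_{i,n}\|\leq\sqrt{\bw}\delta_n.
\end{gathered}
\end{equation}
In Steps 1 and 2 we take $n<T$ and assume that
\begin{equation}\label{eq:ind}
\|x\|+\sum_i\|z_i\|\leq\rho\quad\text{at all times }k\leq T\bw.
\end{equation}
The iterates up to that time lie in $U$, so \eqref{eq:prox} applies to them.

\textbf{Step 1: A decreasing function.} Define
\[
L_n:=\tfrac12\|x_n\|^2+\sum_i\ip{z_{i,n}}{p_{i,n}}\quad\text{and}\quad\Phi_n:=F_n+\tfrac18\delta_{n-1}^2.
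\]
Sum \eqref{eq:step} over cycle $n$. The inner products from the first visits to the sets add up to $L_n-F_n$. There are at most $\bw$ other visits. By \eqref{eq:prox}, each of their inner products is at most $\frac{\rho}{2r}\bw\delta_n^2$. Thus $F_{n+1}\leq L_n-(\frac12-\frac1{32})\delta_n^2$, that is,
\begin{equation}\label{eq:L}
\Phi_{n+1}\leq L_n-\tfrac{11}{32}\delta_n^2.
\end{equation}
By \eqref{eq:prox} and \eqref{eq:near},
\[
L_n-F_n=\sum_i\ip{z_{i,n}}{p_{i,n}-y_{i,n}}\leq\tfrac1{16}(\delta_n^2+\delta_{n-1}^2).
\]
Combining this with \eqref{eq:L} gives
\begin{equation}\label{eq:dec}
\Phi_{n+1}\leq\Phi_n-\tfrac14\delta_n^2.
\end{equation}
For $l\leq T$, \eqref{eq:prox} with $c=0$ gives $\sum_i\ip{z_{i,l}}{y_{i,l}}\geq-\frac{\rho}{r}(\|x_l\|^2+\bw\delta_{l-1}^2)$. Therefore
\begin{equation}\label{eq:pos}
\Phi_l\geq\tfrac14\|x_l\|^2+\tfrac1{16}\delta_{l-1}^2.
\end{equation}

\textbf{Step 2: Separating $\bz_n$ from its successors and from $\bz^*$.} Let $\bg_n:=(p_{i,n}-x_n)_i$, so that $\|\bg_n\|\leq\bw\delta_n$. For any $\tilde{\bz}\in X^N$ and $\tilde{x}:=\bar{x}-\sum_i\tilde{z}_i$, expanding gives
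\begin{equation}\label{eq:id}
\ip{\bg_n}{\tilde{\bz}-\bz_n}=\tfrac12\|\tilde{x}\|^2+\sum_i\ip{\tilde{z}_i}{p_{i,n}}-\tfrac12\|\tilde{x}-x_n\|^2-L_n.
\end{equation}
First take $\tilde{\bz}=\bz_l$, where $n<l\leq T$. By \eqref{eq:prox} and \eqref{eq:near},
\[
\sum_i\ip{z_{i,l}}{p_{i,n}-y_{i,l}}\leq\tfrac3{32}\big(\delta_n^2+\|x_n-x_l\|^2+\delta_{l-1}^2\big).
\]
The middle term is absorbed by the negative square in \eqref{eq:id}, and the last term by $\Phi_l$. Since $\Phi_l\leq\Phi_{n+1}$, we get
\begin{equation}\label{eq:sep1}
\ip{\bg_n}{\bz_l-\bz_n}\leq\Phi_l-L_n+\tfrac3{32}\delta_n^2\overset{\eqref{eq:L}}{\leq}-\tfrac14\delta_n^2.
\end{equation}
Next take any $\tilde{\bz}\in M$ with $\sum_i\|\tilde{z}_i\|\leq\rho$. Then $\tilde{x}=0$, and \eqref{eq:prox} gives $\sum_i\ip{\tilde{z}_i}{p_{i,n}}\leq\frac1{16}(\|x_n\|^2+\delta_n^2)$. So
\begin{equation}\label{eq:sep2}
\ip{\bg_n}{\tilde{\bz}-\bz_n}\leq\tfrac1{16}\delta_n^2-L_n\overset{\eqref{eq:L}}{\leq}-\tfrac14\delta_n^2-\Phi_{n+1}.
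\end{equation}

\textbf{Step 3: The corrections stay small.} Apply Lemma \ref{lem:length} with
\[
\zeta_n=\bz_n,\quad\zeta^*=\bz^*,\quad s_n=\bw\delta_n,\quad g_n=\bg_n/s_n,\quad c=1/(4\bw^2),
\]
where $g_n=0$ if $s_n=0$. Its hypotheses follow from \eqref{eq:near}, \eqref{eq:pos}, \eqref{eq:sep1} and \eqref{eq:sep2}. Since $\bz_0=0$,
\begin{equation}\label{eq:len}
\sum_{n<T}\bw\delta_n\leq K_0\mu d.
\end{equation}
Hence $\|x\|+\sum_i\|z_i\|\leq(1+2K_0)\mu d$ at time $T\bw$. By \eqref{eq:crude}, one step at most triples this quantity. So \eqref{eq:small} gives \eqref{eq:ind} with $T+1$ in place of $T$. As \eqref{eq:ind} holds for $T=0$, it holds for all $T$.

Now \eqref{eq:len} gives the length bound, and the convergence of $x^k$ and of the corrections. By \eqref{eq:sep2}, $\Phi_{j+1}\leq\bw\delta_j\|\bz_j-\bz^*\|\leq\bw\delta_j(K_0+1)\mu d$. Therefore
\[
\tfrac n4\|x_n\|^2\leq n\Phi_n\leq\sum_{j<n}\Phi_{j+1}\leq K_0(K_0+1)\mu^2d^2.
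\]
This is the stated rate. Since every $y_i$ tends to $0$ and the normal cone maps have closed graphs, the limit of the corrections lies in $M$. Part 1 is proved.

\textbf{Step 4: The linear rate.} Proposition \ref{prop:eb}, \eqref{eq:near} and \eqref{eq:pos} give a constant $B$ with $d(\bz_n,M)^2\leq B\Phi_n$. Let $\tilde{\bz}\in P_M(\bz_n)$. Then $\|\tilde{\bz}\|\leq2\|\bz_n\|+\|\bz^*\|\leq(1+2K_0)\mu d$, so $\sum_i\|\tilde{z}_i\|\leq\rho$ by \eqref{eq:small}. Hence
\[
\Phi_{n+1}\overset{\eqref{eq:sep2}}{\leq}\bw\delta_n\sqrt{B\Phi_n}\leq\tfrac12\Phi_n+\tfrac12\bw^2B\delta_n^2\overset{\eqref{eq:dec}}{\leq}\tfrac12\Phi_n+2\bw^2B(\Phi_n-\Phi_{n+1}).
\]
Thus $\Phi_{n+1}\leq(1-\frac1{2+4\bw^2B})\Phi_n$. By \eqref{eq:pos}, both $\|x_n\|$ and $\delta_n$ decay geometrically, which proves part 2.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem \ref{thm:main}]
Let $\bar{x}$ be near $x^\circ$, and let $x^\infty$ be the limit of the given run. Then $x^\infty\in C$ and $\|x^\infty-\bar{x}\|\leq r/4$. A cluster point $\bz$ of the corrections lies in $M(x^\infty)$ and has $\sum_i\|z_i\|\leq r/4$. By Proposition \ref{prop:mult}(1), $P_C(\bar{x})=\{x^\infty\}$.

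So $P_C$ is single-valued near $x^\circ$. In finite dimensions, \cite[Theorem 1.3]{PRT00} shows that this implies the following. For all small $\tau>0$ and all $x\notin C$ near $x^\circ$, with $p=P_C(x)$ and $t=\|x-p\|$, the point $p+\tau(x-p)/t$ also projects to $p$.

Fix a small $\tau$, and use this point as $\bar{x}$. The first paragraph gives $z_i\in N_{C_i}(p)$ with $\sum_iz_i=\tau(x-p)/t$ and $\sum_i\|z_i\|\leq r/4$. Choose $c_i\in P_{C_i}(x)$, so that $\|c_i-p\|\leq2t$. Then
\[
\tau t=\sum_i\ip{z_i}{x-c_i}+\sum_i\ip{z_i}{c_i-p}\overset{\eqref{eq:prox}}{\leq}\frac r4\max_id(x,C_i)+\frac{t^2}2.
\]
When $t\leq\tau$, this gives $d(x,C)\leq\frac{r}{2\tau}\max_id(x,C_i)$.
\end{proof}

For convex sets with a common point, convergence holds with no constraint qualification. Here convergence itself can fail if either half of Assumption \ref{assu:sets} is dropped.

\begin{example}\label{ex:fail}
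(Failure without the assumptions) In both cases below, $X=\R^2$ and $C=\{0\}$. The point projected onto $C_1$ is $u=\bar{x}-z_2$, and $y$ denotes its projection.

(a) Let $C_1$ be the graph of $s^3$, $C_2$ the horizontal axis, and $\bar{x}=(t,0)$ with $t\neq0$. These sets are prox-regular, and $u$ has the form $(t,v)$. If $y\to0$, then the normal $u-y$ becomes vertical, so $|v|\to\infty$. But $d(u,C_1)\leq|t|+|v|^{1/3}$, so $y$ is eventually not a nearest point. Hence the iterates do not converge.

(b) Let $C_1$ be the graph of $|s|^{3/2}$, $C_2$ the vertical axis, and $\bar{x}=(0,t)$ with $t>0$. These are transversal $C^1$ curves, so alternating projections converge locally linearly \cite{DIL15}. Now $u=(v,t)$. If $y\to0$, then $v\to0$, and so $0\in P_{C_1}(\bar{x})$. This is false, because $s^2+(t-|s|^{3/2})^2<t^2$ for small $s\neq0$.
\end{example}

\section{Proof of Lemma \ref{lem:length}}\label{sec:length}

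The idea of bounding a length by the decrease of an averaged support function comes from the theory of self-contracted curves \cite{MP91,DDDL15}; see also \cite{ST17}, and \cite{BD20} for applications to algorithms. Our sequence is not assumed to be self-contracted, and one step may lower the support function in very few directions. We therefore group the steps, using induction on the dimension.

\begin{claim*}
For each $q\geq0$ and $c\in(0,1]$ there is an $\epsilon_q\in(0,c]$ with the following property. Suppose \eqref{eq:data} holds with $T\geq1$ and all $s_n>0$, and let $t_l:=\sum_{n<l}s_n$. If
\begin{equation}\label{eq:H}
h_n(\zeta_l)\leq\epsilon_q(t_l-t_n)\quad\text{for all }n<l\leq T,
\end{equation}
then $h_n(\zeta_j)\geq\epsilon_qt_T$ for some $j\leq n<T$.
\end{claim*}

\begin{proof}[Proof of the claim]
For $q=0$, take $\epsilon_0=c/2$. Then \eqref{eq:H} fails for $l=n+1$, so there is nothing to prove. For $q\geq1$, let $\mathcal{B}$ be the ball of radius $2$ about the origin of $\R^q$. Put $\beta:=\epsilon_{q-1}/4$ and $\omega:=(\beta^2/2)^q/q!$, and choose $\epsilon=\epsilon_q>0$ with
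\begin{equation}\label{eq:eps}
\epsilon\leq\beta/8\quad\text{and}\quad32\epsilon\operatorname{vol}(\mathcal{B})<\omega\beta.
\end{equation}
Scale so that $t_T=1$, and suppose the conclusion fails. Together with \eqref{eq:H}, this gives
\begin{equation}\label{eq:all}
h_n(\zeta_l)\leq\epsilon\quad\text{for all }n\text{ and }l.
\end{equation}

\textbf{Step 1: Grouping the indices.} An interval $J=\{a,\dots,b-1\}$ has length $\ell_J:=t_b-t_a$. Call $J$ \emph{flat} if there is a unit vector $e$ with $|\ip{g_n}{e}|\leq\beta$ for all $n\in J$.

Let $J$ be flat and nonempty. Project $\zeta_a,\dots,\zeta_b$ and the vectors $g_n$, $n\in J$, onto $e^\perp$. This changes $h_n(\zeta_l)$ by at most $\beta|t_l-t_n|$. Since $\epsilon+\beta\leq\epsilon_{q-1}$, the induction hypothesis applies to the projected data. For the original data, it gives $j,n\in J$ with $h_n(\zeta_j)\geq3\beta\ell_J$.

Now split $\{0,\dots,T-1\}$ from left to right, ending each interval as soon as it is not flat. One flat interval may be left at the end. Every interval $J$ of this partition satisfies
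\begin{equation}\label{eq:wit}
h_n(\zeta_j)\geq\beta\ell_J\quad\text{for some }j,n\in J.
\end{equation}
Indeed, removing the last index $n'$ of $J$ leaves a flat interval. If its length is at least $\ell_J/2$, we use the previous paragraph. Otherwise $h_{n'}(\zeta_{n'})=cs_{n'}\geq c\ell_J/2\geq\beta\ell_J$.

By \eqref{eq:all} and \eqref{eq:wit}, every $\ell_J$ is at most $\epsilon/\beta\leq1/2$. So the intervals that are not flat have total length at least $1/2$.

\textbf{Step 2: Each such interval gives many separating directions.} Let $J=\{a,\dots,b-1\}$ be one of them, and take $j,n$ as in \eqref{eq:wit}. Since $J$ is not flat, we can choose $n_1,\dots,n_q\in J$ in turn so that each $g_{n_k}$ is at distance more than $\beta$ from the span of the earlier ones. Consider the affine functions
\[
h=h_n+\frac\beta2\sum_{k=1}^q\lambda_kh_{n_k},\qquad\lambda_k\geq0,\quad\sum_k\lambda_k\leq1.
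\]
Their gradients fill a simplex $\Omega_J\subset\mathcal{B}$ of volume at least $\omega$. Since $h_{n_k}(\zeta_j)\geq-\ell_J$, we have $h(\zeta_j)\geq\beta\ell_J/2$. Bounding $h(\zeta_l)$ by \eqref{eq:H} and \eqref{eq:all}, we find that every $v\in\Omega_J$ satisfies
\begin{align}
\ip{v}{\zeta_j-\zeta_l}&\geq\beta\ell_J/2-2\epsilon(t_l-t_a)&&\text{for }l\geq b,\label{eq:v1}\\
\ip{v}{\zeta_j-\zeta_l}&\geq\beta\ell_J/2-2\epsilon&&\text{for all }l.\label{eq:v2}
\end{align}

\textbf{Step 3: Averaging.} Let $\sigma(v):=\max_l\ip{v}{\zeta_l}$, and define
\[
H_k(v):=\max\Big\{\sigma(v)-4\epsilon,\ \max_{l\geq k}\big[\ip{v}{\zeta_l}-2\epsilon t_l\big]\Big\}.
\]
Then $H_k(v)$ is nonincreasing in $k$, and $H_0(v)-H_T(v)\leq4\epsilon$.

For $v\in\Omega_J$, we have $H_a(v)\geq\ip{v}{\zeta_j}-2\epsilon t_j$. By \eqref{eq:v2}, this number exceeds $\sigma(v)-4\epsilon$ by at least $\beta\ell_J/2$. By \eqref{eq:v1}, it exceeds $\ip{v}{\zeta_l}-2\epsilon t_l$, for each $l\geq b$, by at least $\beta\ell_J/2-2\epsilon(t_j-t_a)\geq\beta\ell_J/4$. So $H_a-H_b\geq\beta\ell_J/4$ on $\Omega_J$.

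Integrating over $\mathcal{B}$ and summing over the intervals that are not flat gives $\omega\beta/8\leq4\epsilon\operatorname{vol}(\mathcal{B})$. This contradicts \eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Translate so that $\zeta^*=0$, and discard the indices with $s_n=0$. We may assume that some remain. Let $\epsilon=\epsilon_q$ and $\tau_l:=\|\zeta_0\|+t_l$, so that $\|\zeta_l\|\leq\tau_l$. From $h_n(0)\leq0$ we get $cs_n\leq\|\zeta_n\|$. Hence $\zeta_0\neq0$, and
\begin{equation}\label{eq:tau}
\tau_{n+1}\leq(1+1/c)\tau_n.
\end{equation}
If $t_T<\|\zeta_0\|$, we are done. Otherwise, let $b_1$ be the first index with $t_{b_1}\geq\|\zeta_0\|$. For as long as possible, let $b_{k+1}$ be the first index with $\tau_{b_{k+1}}\geq(2/\epsilon)\tau_{b_k}$.

Apply the claim to $\zeta_0,\dots,\zeta_{b_k}$. It gives $j\leq n<b_k$ with $h_n(\zeta_j)\geq\epsilon t_{b_k}\geq\epsilon\tau_{b_k}/2$. Put $\xi_k:=\zeta_j$. The function $h_n$ is $1$-Lipschitz and nonpositive at $0,\zeta_{b_k},\dots,\zeta_T$, so
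\begin{equation}\label{eq:out}
d\big(\xi_k,\operatorname{conv}\{0,\zeta_{b_k},\dots,\zeta_T\}\big)\geq\epsilon\tau_{b_k}/2.
\end{equation}
In particular, $\epsilon\tau_{b_k}/2\leq\|\xi_k\|\leq\tau_{b_k}$.

If $k'>k$, then $\|\xi_{k'}\|\geq\tau_{b_k}$. So $\xi_{k'}$ is one of $\zeta_{b_k},\dots,\zeta_T$, and the point $\|\xi_k\|\xi_{k'}/\|\xi_{k'}\|$ lies in the convex hull in \eqref{eq:out}. It follows that the unit vectors $\xi_k/\|\xi_k\|$ are pairwise at least $\epsilon/2$ apart. There are therefore at most $P:=(1+4/\epsilon)^q$ of them.

Let $\Lambda:=2(1+1/c)/\epsilon$. By \eqref{eq:tau} and the choice of the $b_k$, each term of the list $\tau_0,\tau_{b_1},\tau_{b_2},\dots,\tau_T$ is at most $\Lambda$ times the one before. Thus $t_T\leq\Lambda^{P+1}\|\zeta_0\|$.
\end{proof}

\section{The radius of convergence}\label{sec:radius}

The constant $K$ in Theorem \ref{thm:main} is very large and depends on the dimension, and we do not know its true size. Under transversality, we can find the correct order of the radius.

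Let $I_1$ index the sets that are not affine subspaces. For $x^*\in P_C(\bar{x})$ and $\chi\geq1$, consider the condition
\begin{equation}\label{eq:trans}
\begin{gathered}
\text{if }\|b_i\|\leq d/\chi\text{ for }i\in I_1\text{ and }b_i=0\text{ for }i\notin I_1,\text{ then there is a }c\\
\text{with }\|c-x^*\|\leq d\text{ and }c+b_i\in C_i\text{ for all }i\in I.
\end{gathered}
\end{equation}
It holds with one $\chi$ for all $\bar{x}$ near $x^\circ$ if the sets are transversal, that is, if normals $v_i\in N_{C_i}(x^\circ)$ can sum to zero only when they all vanish \cite{Kru06,LLM09}. For the distributed algorithm, transversality of the sets in $\R^m$ is enough, because the edge subspaces are not translated.

\begin{thm}\label{thm:trans}
(Radius under transversality) Suppose Assumptions \ref{assu:sets}(1) and \ref{assu:order} and condition \eqref{eq:trans} hold. If $\|\bar{x}-x^\circ\|\leq r/4$ and $144\bw\chi d\leq r$, then $P_C(\bar{x})=\{x^*\}$ and $x^k\to x^*$.
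\end{thm}

\begin{proof}
Let $x^*=0$ and $d>0$. Let $S_i$ be the sum of the squared step lengths since the last visit to $C_i$, or since the start if there has been none. Define
\[
Z:=\sum_{i\in I_1}\|z_i\|,\qquad A:=\frac{3\bw}{r}\sum_{i\in I_1}\|z_i\|S_i.
\]
Consecutive visits to a set are at most $2\bw$ steps apart. So $\|x-y_i\|^2\leq2\bw S_i$, and a step of length $s$ with index $i$ has $\|x^+-y_i\|^2\leq2\bw(S_i+s^2)$. If $i\in I_1$, then
\[
A^+=A+\frac{3\bw}r\big(Zs^2-\|z_i\|(S_i+s^2)\big).
\]
If $i\notin I_1$, then $A^+=A+\frac{3\bw}rZs^2$, and the inner product in \eqref{eq:step} is zero. While the iterates lie in $U$, \eqref{eq:prox} and \eqref{eq:step} give in both cases
\begin{equation}\label{eq:FA}
F^++A^+\leq F+A-\big(\tfrac12-3\bw Z/r\big)s^2.
\end{equation}

We show by induction that $Z\leq4\chi d$ and $\|x\|\leq4d$. Suppose this has held so far, and take one more step. A step onto a subspace changes $x$ to its projection and leaves $Z$ unchanged. With \eqref{eq:crude}, this shows that the new state has $\|x\|+Z\leq24\chi d\leq r/6$. By \eqref{eq:FA}, $F+A$ is at most its initial value $\frac12\|\bar{x}\|^2$.

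Use \eqref{eq:trans} with $b_i=(d/\chi)z_i/\|z_i\|$ when $i\in I_1$ and $z_i\neq0$, and $b_i=0$ otherwise. For $i\in I_1$, \eqref{eq:prox} applied to $c+b_i$ gives
\[
\ip{z_i}{y_i-c}\geq\|z_i\|\Big(\frac d\chi-\frac3{2r}\big(\|x-c\|^2+d^2+2\bw S_i\big)\Big).
\]
For the other indices, $\ip{z_i}{y_i-c}=0$. Therefore
\begin{align*}
2d^2\geq\tfrac12\|\bar{x}-c\|^2&\geq F+A+\tfrac12\|c\|^2-\ip{\bar{x}}{c}\\
&=\tfrac12\|x-c\|^2+\sum_i\ip{z_i}{y_i-c}+A\geq\tfrac14\|x-c\|^2+\frac{d}{2\chi}Z.
\end{align*}
This gives $Z\leq4\chi d$ and $\|x\|\leq4d$, completing the induction. It also shows that $F+A$ is bounded below.

By \eqref{eq:FA}, the steps tend to zero, so $y_i-x\to0$. Every cluster point $x^\infty$ thus lies in $C$. Along a subsequence, the $z_i$ with $i\in I_1$ converge to normals at $x^\infty$. The sum of the other $z_i$ then converges in the subspace $\sum_{i\notin I_1}C_i^\perp$. Proposition \ref{prop:mult}(1) gives $P_C(\bar{x})=\{x^\infty\}$.
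\end{proof}

\begin{example}\label{ex:sphere}
(The factor $\bw$ is necessary) Let $C_0$ be the unit sphere in $\R^3$, and let $n\geq3$. For $j=1,\dots,n$, let $C_j$ be the plane through the vertical axis at angle $j\pi/n$ to the first axis. Then $C$ consists of the two poles. At the north pole, Assumption \ref{assu:sets} and \eqref{eq:trans} hold with $r=1$, $\mu=3$ and $\chi=2$, for every $n$.

Use the cyclic order $0,1,\dots,n$, so that $\bw=n+1$, and start at $\bar{x}=(v_0,0,t)$ with $t>0$. The corrections of the planes do not affect $x$. For a point with second coordinate zero, the $n$ projections onto the planes multiply the first coordinate by $-\gamma$, where $\gamma=\cos^n(\pi/n)$. So the point projected onto the sphere in cycle $k$ is $(v_k,0,t)$, where
\[
v_{k+1}=v_k\Big(1-\frac{1+\gamma}{\sqrt{v_k^2+t^2}}\Big).
\]
If $t<(1+\gamma)/2$, the fixed point $0$ is repelling. Then $v_k\to0$ only if some $v_k$ equals $0$, which happens for only countably many $v_0$. Since $(1-\gamma)/2\leq\pi^2/(4n)$, there are starting points within $3/n$ of the pole from which the algorithm does not converge.
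\end{example}

\section{Replacing Assumption \ref{assu:order} by a random order}\label{sec:random}

For a random order, linear regularity gives an explicit radius. Apart from $r$ and $\mu$, it depends only on the number $\nu:=\max\{|I_0|,1\}$ of nonconvex sets. As in \cite{LX15}, we combine an objective value with a squared distance to a solution. For smooth nonconvex summands, a related argument appears in \cite{SS16}.

\begin{thm}\label{thm:random}
(Random order) Suppose Assumption \ref{assu:sets} holds, $\|\bar{x}-x^\circ\|\leq r/4$ and $x^*\in P_C(\bar{x})$. Let the indices in Algorithm \ref{alg:dyk} be independent and uniform on $I$, with projections chosen by a fixed measurable rule. Then $x^k\to x^*$ on an event of probability at least
\[
1-120000\,\nu\mu^2d^2/r^2.
\]
Under Assumption \ref{assu:normals}, the convergence is almost surely R-linear on this event.
\end{thm}

\begin{proof}
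Let $x^*=0$ and $\rho:=r/(100\sqrt\nu)$. We may assume $\mu d\leq\rho/2$, since the bound is otherwise vacuous. Let $\tau$ be the first time at which $\|x\|>\rho$ or $\|\bz\|>\rho$. By \eqref{eq:crude}, the iterates lie in $U$ up to and including time $\tau$.

Put $\theta_i=1/r$ for $i\in I_0$, and $\theta_i=0$ otherwise. For $\tilde{\bz}\in M$, define
\[
\Psi(\tilde{\bz}):=F+2\sum_i\theta_i\|z_i\|\|y_i\|^2+\tfrac12\big(\|x\|^2+\|\bz-\tilde{\bz}\|^2\big).
\]
Up to and including time $\tau$, \eqref{eq:prox} gives
\begin{equation}\label{eq:Psi}
\Psi(\tilde{\bz})\geq\|x\|^2+\tfrac12\|\bz-\tilde{\bz}\|^2.
\end{equation}

\textbf{Step 1: The expected decrease.} Consider a time before $\tau$, and let $\|\tilde{\bz}\|\leq3\rho$. Let $p_i$ be the next iterate if index $i$ is drawn, and let $s_i:=\|p_i-x\|=\|z_i^+-z_i\|$. By \eqref{eq:crude}, $s_i\leq3\rho$. By \eqref{eq:step} and \eqref{eq:prox},
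\[
F^+-F\leq-\tfrac12s_i^2+\theta_i\|z_i\|(\|p_i\|^2+\|y_i\|^2).
\]
The second term of $\Psi$ changes by $2\theta_i(\|z_i^+\|\|p_i\|^2-\|z_i\|\|y_i\|^2)$. Squaring the identity $p_i+(z_i^+-\tilde{z}_i)=x+(z_i-\tilde{z}_i)$ shows that the third term changes by
\[
\ip{z_i-\tilde{z}_i}{x}-\ip{z_i^+-\tilde{z}_i}{p_i}\overset{\eqref{eq:prox}}{\leq}\ip{z_i-\tilde{z}_i}{x}+\tfrac{\theta_i}2(\|z_i^+\|+\|\tilde{z}_i\|)\|p_i\|^2.
\]
Add these, using $\|z_i^+\|\leq\|z_i\|+s_i$ and $\|p_i\|^2\leq2(\|x\|^2+s_i^2)$. With $a_i:=\theta_i(7\|z_i\|+\|\tilde{z}_i\|)$, we get
\[
\Psi^+-\Psi\leq\ip{z_i-\tilde{z}_i}{x}-\tfrac12s_i^2+(a_i+5\theta_is_i)(\|x\|^2+s_i^2).
\]
We have $\sum_i(z_i-\tilde{z}_i)=-x$ and $5\theta_is_i\leq\frac3{20}$. The Cauchy--Schwarz inequality gives $\sum_ia_i\leq\frac1{10}$ and
\[
\sum_i5\theta_is_i\|x\|^2\leq\tfrac1{20}\|x\|\Big(\sum_is_i^2\Big)^{1/2}\leq\tfrac1{40}\Big(\|x\|^2+\sum_is_i^2\Big).
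\]
So, conditionally on the past,
\begin{equation}\label{eq:drift}
N\,\E[\Psi^+-\Psi]\leq-\tfrac12\|x\|^2-\tfrac15\sum_is_i^2.
\end{equation}

\textbf{Step 2: Convergence.} Take $\tilde{\bz}=\bz^*$ from Proposition \ref{prop:mult}(2). When stopped at $\tau$, $\Psi(\bz^*)$ is a nonnegative supermartingale with initial value at most $\frac32\mu^2d^2$. If $\tau<\infty$, then its value at $\tau$ is at least $\rho^2/8$, by \eqref{eq:Psi} and $\|\bz^*\|\leq\rho/2$. Hence $\Pr(\tau<\infty)\leq12\mu^2d^2/\rho^2$, which is the stated bound. Summing \eqref{eq:drift} gives $\E\sum_{k<\tau}\|x^k\|^2\leq3N\mu^2d^2$. So $x^k\to0$ almost surely on $\{\tau=\infty\}$.

\textbf{Step 3: The linear rate.} Let $Y:=\sum_i\|y_i\|^2$ and
\[
\Gamma:=\min_{\tilde{\bz}\in M}\Psi(\tilde{\bz})+\frac{Y}{10N}.
\]
Before time $\tau$, a minimizer has $\|\tilde{\bz}\|\leq2\|\bz\|+\|\bz^*\|\leq3\rho$, so \eqref{eq:drift} applies to it. Also $N\,\E[Y^+-Y]\leq2N\|x\|^2+2\sum_is_i^2-Y$. Therefore
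\[
N\,\E[\Gamma^+-\Gamma]\leq-\tfrac3{10}\|x\|^2-\frac{Y}{10N}.
\]
By Proposition \ref{prop:eb}, $\Gamma$ is at most a constant times $\|x\|^2+Y$ before time $\tau$. Since $\Gamma\geq0$ at time $\tau$, it follows that $\E[\Gamma^k\mathbf{1}_{\tau>k}]\leq\lambda^k\Gamma^0$ for some $\lambda<1$, where $\Gamma^k$ is the value at time $k$. We conclude by \eqref{eq:Psi}, Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

In Example \ref{ex:sphere} we have $\nu=1$. So a random order succeeds with high probability on a ball independent of $n$, while the cyclic order fails within distance $3/n$.

\begin{rem}
(The factor $\nu$ is necessary) Take $C_j=\{(s,t)\in\R\times\R^\nu:t_j=s^2/(2r)\}$ for $j=1,\dots,\nu$. Assumption \ref{assu:sets} holds at the origin with $\mu=3$. The squared distance from $(0,a,\dots,a)$ to a point of $C$ is $s^2+\nu(a-s^2/(2r))^2$, which has two minimizers once $a>r/\nu$. So nearest points cease to be unique at a distance of order $r/\sqrt\nu$.
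\end{rem}

\section{Lifting Assumption \ref{assu:sets}}\label{sec:closed}

By Example \ref{ex:fail}, some condition on the sets is needed. We now show that a condition at the solution is enough for the distributed algorithm, provided its averaging steps are damped.

Return to \eqref{eq:problem}, with arbitrary closed sets $C_i\subset\R^m$ and $C=\cap_{i\in V}C_i$. Let $\bar{x}$ be the average of the $\bar{x}_i$. Vertex $i$ stores $u_i=x_i+z_i$, starting from $u_i^0=\bar{x}_i$. In round $k$, a set $E_k$ of edges is active, and
\begin{equation}\label{eq:lazy}
x_i^k\in P_{C_i}(u_i^k),\qquad u_i^{k+1}=u_i^k-\eta\sum_{j:(i,j)\in E_k}(x_i^k-x_j^k).
\end{equation}
With $\eta=\frac12$ and one active edge, this is an edge step of Algorithm \ref{alg:dyk} followed by vertex steps. Projections are chosen measurably. Given the past and the points $x_i^k$, each edge $e$ is assumed to be active with a fixed probability $\pi_e>0$. This allows $E_k=E$.

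Let $W_i(x):=\{u:x\in P_{C_i}(u)\}$ be the Voronoi cell of $x$ in $C_i$, and let
\[
W(x):=\frac1{|V|}\sum_{i\in V}W_i(x).
\]
The average of the $u_i$ always equals $\bar{x}$. So \eqref{eq:lazy} can rest with all $x_i=x$ only if $\bar{x}\in W(x)$. This necessary condition, with any margin to spare, is also sufficient when $\eta$ is small. The iteration is a form of Lagrangian dual ascent, as in \cite{ACO16}, but here the step is constant and the whole sequence converges.

\begin{thm}\label{thm:closed}
(Arbitrary closed sets) Suppose $x^*\in C$, $\theta\in[0,1)$ and
\[
\bar{x}\in(1-\theta)x^*+\theta W(x^*).
\]
Then $P_C(\bar{x})=\{x^*\}$. Let $\lambda$ be the largest eigenvalue of the Laplacian of $G$. If $\eta>0$ and $\eta\lambda<1-\theta$, then $x_i^k\to x^*$ almost surely for all $i\in V$, however far apart the $\bar{x}_i$ are.
\end{thm}

\begin{proof}
Let $x^*=0$. Write $\bar{x}$ as the average of points $u_i^*\in\theta W_i(0)$. By the definition of $W_i(0)$,
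\[
\ip{u_i^*}{c}\leq\tfrac\theta2\|c\|^2\quad\text{for all }c\in C_i.
\]
For $c\in C$, averaging gives $\|\bar{x}-c\|^2\geq\|\bar{x}\|^2+(1-\theta)\|c\|^2$, so $P_C(\bar{x})=\{0\}$. Since $0\in C_i$, we also have $\ip{u_i^k}{x_i^k}\geq\frac12\|x_i^k\|^2$. Hence
\begin{equation}\label{eq:coco}
\ip{\mathbf{u}^k-\mathbf{u}^*}{\mathbf{x}^k}\geq\tfrac{1-\theta}2\|\mathbf{x}^k\|^2.
\end{equation}

Orient the edges, and let $(B\mathbf{x})_{(i,j)}:=x_i-x_j$, so that $\|B\|^2=\lambda$. The components of $\mathbf{u}^0-\mathbf{u}^*$ sum to zero and $G$ is connected, so $\mathbf{u}^0-\mathbf{u}^*=B^Tf^0$ for some $f^0$. Set $f_e^{k+1}:=f_e^k-\eta(B\mathbf{x}^k)_e$ if $e\in E_k$, and $f_e^{k+1}:=f_e^k$ otherwise. Then $\mathbf{u}^k-\mathbf{u}^*=B^Tf^k$ for all $k$.

Let $R_k:=\sum_e\|f_e^k\|^2/\pi_e$. Conditionally on the past,
\[
\E[R_{k+1}-R_k]=-2\eta\ip{\mathbf{u}^k-\mathbf{u}^*}{\mathbf{x}^k}+\eta^2\|B\mathbf{x}^k\|^2\overset{\eqref{eq:coco}}{\leq}-\eta(1-\theta-\eta\lambda)\|\mathbf{x}^k\|^2.
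\]
Thus $\E\sum_k\|\mathbf{x}^k\|^2<\infty$, and the result follows.
\end{proof}

\end{document}
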